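# On the strength of arc-set inequalities for random unsplittable flow network design problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Rajan asked how much the linear programming bound of an unsplittable flow network design problem can be improved by inequalities from single arcs. We answer this question asymptotically for random instances. The network is fixed, capacity comes in one module size, and $n$ commodities have independent, continuously distributed demands and flow costs. We assume that ties between shortest paths reach every capacitated arc with positive density.

The arc-set closure then raises the bound by $(3\kappa/\pi^2+o(1))\ln^2 n/n$, where $\kappa$ is the value of an explicit convex quadratic program. If the tie directions span the space of arc loads, the integrality gap obeys the same law, with a constant given by a minimum-norm base of a matroid. Arc sets then close an explicit positive fraction of the gap, whereas $o(\ln n)$ rounds of all split cuts close a vanishing fraction.

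The $k$-split $c$-strong inequalities gain only $\Theta(\ln n/n)$. Integral arc inequalities with capacity coefficient at most $n^\gamma$, $0<\gamma\le1$, attain the fraction $\gamma^2$ of the arc-set improvement. All the classes studied by Atamtürk and Rajan together attain asymptotically at most one quarter of it.

## 1. Introduction

In unsplittable flow network design, every commodity is sent along one path, and capacity is bought in whole modules. Let $E$ be the arc set of a directed network and $A\subseteq E$ a set of $m\ge1$ capacitated arcs. Arcs outside $A$, if there are any, are uncapacitated; they model leased links or outside carriers. With the module size scaled to one, the problem is

$$
\text{(ND)}\qquad \min\Big\{\sum_{i=1}^n\sum_{e\in E}g_{ie}x_{ie}+\sum_{a\in A}h_ay_a:\ \sum_{i=1}^n d_ix_{ia}\le y_a\ (a\in A),\ \ x_i\in\mathcal P_i,\ \ y\in\mathbb Z^A\Big\}.
$$

Here $h_a>0$, and $\mathcal P_i$ is the set of simple origin–destination paths of commodity $i$. We identify a path with its incidence vector. The relaxation LP has $x_i\in conv(\mathcal P_i)$ and $y\in\mathbb R^A$. On an acyclic network this is the usual arc-flow relaxation.

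The *arc set* of $a\in A$ consists of the solutions of its capacity constraint with $x_{\cdot a}\in\{0,1\}^n$ and $y_a\in\mathbb Z$. Adding to LP all inequalities valid for the arc sets gives the *arc-set closure*.

Atamtürk and Rajan [1] studied residual capacity, $c$-strong, $k$-split $c$-strong and lifted cover inequalities for these sets. In their experiments the last two classes added little to the $c$-strong inequalities. They ended by asking for the largest improvement that arc sets can give. We determine this improvement for random instances and compare it with the integrality gap and with their classes.

**The random model.** The network and $h$ are fixed, and $n\to\infty$. The commodities are independent and identically distributed. Each draws an origin and a different destination that is reachable from it. Given this pair, its demand $d$ and its costs $g_e$, $e\in E$, are independent. The demand is positive and bounded and has a bounded density. Each $g_e$ has a density of bounded variation, for instance a uniform or exponential one.

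LP sends commodity $i$ along its shortest path $P_i$ for the lengths $\ell_{ie}=g_{ie}+d_ih_e$, where $h_e=0$ outside $A$. Let $Q_i$ be the second shortest path, and put

$$w_i=\ell_i\cdot(Q_i-P_i),\qquad v_i=(Q_i-P_i)|_A .$$

If there is only one path, put $w_i=\infty$ and $v_i=0$. We call $v_i$ the *type* of $i$. By Lemma 1 below, the *tie rate*

$$\lambda_v=\lim_{t\downarrow0}\ \Pr(v_i=v,\ w_i\le t)/t$$

exists. Let $V=\{v\ne0:\lambda_v>0\}$.

A *block* is a nonempty set $B\subseteq A$. For $D\subseteq V$, let $r_B(D)$ be the rank of $\{v|_B:v\in D\}$. The block is *spanned* if $r_B(V)=|B|$. **We assume throughout that every single arc is spanned**, that is, each $a\in A$ has $v_a\neq 0$ for some $v\in V$. We say explicitly when $A$ itself must be spanned.

For $H\in\mathbb R^V$ let $\|H\|^2=\sum_vH_v^2/\lambda_v$. For a family $\mathcal B$ of spanned blocks, define

$$
\Pi_B=\Big\{H\ge0:\ \sum_{v\notin D}H_v\ge|B|-r_B(D)\ \text{ for all }D\subseteq V\Big\},\qquad
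\beta(\mathcal B)=\min\Big\{\|H\|^2:H\in\bigcap_{B\in\mathcal B}\Pi_B\Big\}.
$$

The family of single arcs gives the constant

$$\kappa=\min\Big\{\|H\|^2:\ \sum_{v:\,v_a\ne0}H_v\ge1\ \ (a\in A),\ H\ge 0\Big\}.$$

If $A$ is spanned, we write $\beta=\beta(\{A\})$. In that case $\Pi_A$ is the dominant of the base polytope of the linear matroid on $V$, and the minimizer is the minimum-norm base of Fujishige [11].

Throughout,

$$L=\ln n,\qquad \Lambda=\frac{3}{\pi^2}\,\frac{L^2}{n}.$$

"Whp" means with probability tending to one, and random $o(1)$ terms tend to zero in probability. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### Related work and contributions

The $c$-strong inequalities are due to Brockmüller et al. [5]. Lifted covers for arc sets were also developed by van Hoesel et al. [14]. Chen et al. [6] separate over the arc-set polyhedron exactly and report gains over $c$-strong inequalities. For general single-row relaxations, Fukasawa and Goycoolea [12] found in experiments that exact separation adds little to mixed-integer rounding. Basu et al. [2] compare split and triangle closures in a different random model, with two rows and continuous nonbasic variables.

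For random knapsack problems, Lueker [16] proved that the integrality gap is $O(\ln^2n/n)$, and Goldberg and Marchetti-Spaccamela [13] showed that this order is correct. Dyer and Frieze [9] and Borst et al. [4] bound the gap for several rows. To find the fraction of the gap that a relaxation closes, one needs the leading constants of both the gap and the relaxation. We are not aware of earlier results of this kind for arc sets.

Our results are as follows.

| Relaxation | Improvement over LP | Theorem |
|---|---|---|
| Integer hull, $A$ spanned | $(\beta+o(1))\Lambda$ | 1 |
| Dantzig–Wolfe bound for spanned blocks $\mathcal B$ | $(\beta(\mathcal B)+o(1))\Lambda$ | 1 |
| Arc-set closure | $(\kappa+o(1))\Lambda$ | 2 |
| Integral arc inequalities with capacity coefficient at most $n^\gamma$, $0<\gamma\le1$ | $(\gamma^2\kappa+o(1))\Lambda$ | 2 |
| $R\le cL$ rounds of all split cuts, $A$ spanned | $O(RL/n)$ | 3 |
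| $k$-split $c$-strong inequalities, all $k$ | $\Theta(L/n)$ | 4 |
| All classes of [1] together | at most $(\kappa/4+o(1))\Lambda$ | 5 |

The proofs rest on an exchange between cost and entropy. A budget of $\Lambda H_v^2/\lambda_v$ pays for about $n^{H_v}$ ways of rerouting commodities of type $v$. Filling $q$ independent capacities to within $1/n$ takes about $n^q$ alternatives. An integer solution must meet this requirement in every quotient of the load space, whereas the arc-set closure must meet it only on each arc.

Several tools are borrowed. The counting is that of partitions into distinct parts, with independently included parts as in Fristedt [10]. The second-moment argument adapts one used for random subset sums [3, 15]. The bound for repeated split cuts uses nested sets of surviving points, in the manner of Chvátal et al. [7].

Section 2 proves the probabilistic estimates. Section 3 treats Dantzig–Wolfe bounds, and Sect. 4 treats classes of valid inequalities.

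## 2. Random instances

Let $s_a=y_a-\sum_id_ix_{ia}$ and $c_i(x)=\ell_i\cdot(x_i-P_i)$. The cost of a point of LP exceeds the optimal value of LP by

$$\sum_ic_i(x)+h\cdot s. \tag{1}$$

All terms of this *excess* are nonnegative. The *improvement* of a relaxation is the infimum of (1) over it.

### 2.1. Near ties

**Lemma 1.** *On the event $\{P_i=P,\ Q_i=Q\}$, the pair $(d_i,w_i)$ has a bounded density, and $w_i$ has density $\lambda_{PQ}+O(t)$ at $t>0$, where $\lambda_{PQ}=\lambda_{QP}$. The probability that three paths of commodity $i$ have lengths within $t$ of each other is $O(t^2)$.*

*Proof.* Condition on the origin–destination pair and drop the index $i$. Choose $e\in Q\setminus P$, and let $f$ be the density of $g_e$. Write $\ell\cdot(Q-P)=g_e-\xi$. The variable $\xi$ is independent of $g_e$. It has a bounded density, because $P\setminus Q\neq\emptyset$.

Let $I_t$ indicate that all other paths are longer than both $P$ and $Q$ when $g_e=\xi+t$. The density of $w$ on the given event is $\mathbb E[f(\xi+t)I_t]$. Conditioning on $d$ shows that the joint density is bounded.

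Bounded variation gives $\mathbb E|f(\xi+t)-f(\xi)|=O(|t|)$. Three distinct 0–1 vectors are not collinear. So, after substituting $g_e=\xi$, the length difference between a third path and $Q$ still depends on another cost and has a bounded density. Hence $\Pr(I_t\ne I_0)=O(|t|)$. This proves the expansion. Negative $t$ gives the event with $P$ and $Q$ exchanged, and the same limit.

Finally, three paths give two linearly independent forms in $g$, and these have a bounded joint density. □

Put $\tau=L^3/n$, so that $\tau/\Lambda\to\infty$. Call $i$ *near* if $w_i\le\tau$, $v_i\ne0$ and $\lambda_{P_iQ_i}>0$. Let $N$ be the set of near commodities and $N_v$ the set of those of type $v$. The following properties hold whp.

**(P1)** Every $w_i$ is at least $1/(nL)$. A path of $i$ that differs from $P_i$ on $A$ is longer than $P_i$ by more than $\tau$, unless $i\in N$ and the path is $Q_i$.

**(P2)** For each fixed function $\varphi$ with $\varphi$ and $\varphi^2$ integrable on $(0,\infty)$,
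$$\sum_{i\in N_v}\varphi(nw_i/L)=\Big(\lambda_v\int_0^\infty\varphi+o(1)\Big)L .$$

**(P3)** Each path that is shortest with positive probability equals $P_i$ for at least $cn$ commodities outside $N$.

Indeed, (P1) fails with probability $O(1/L+n\tau^2)$. The sum in (P2) has the stated mean and has variance $O(L)$. Property (P3) is the law of large numbers.

The *skeleton* consists of all paths $P_i$, the set $N$, and the pairs $(Q_i,w_i)$ for $i\in N$. Given the skeleton, the demands are independent. By Lemma 1 their densities on $\mathbb T=\mathbb R/\mathbb Z$ are bounded by a constant for large $n$. From now on we condition on a skeleton that satisfies (P3), the first part of (P1), and the finitely many instances of (P2) in use.

**Lemma 2.**

*(i) A signed sum of $j\ge1$ distinct demands has a density on $\mathbb T$ that is at most $C$ and is uniformly $1+O(e^{-cj})$.*

*(ii) If $B$ is spanned, the load vector $\sum_{i\notin N}d_iP_i|_B$ has density $1+O(e^{-cn})$ on $\mathbb T^B$.*

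*(iii) For every $c_0>0$ there is $\eta\in(0,1)$ with the following property. Let $K\subseteq N$ be determined by the skeleton, with $|K|\ge c_0L$. Whp, for every integer $1\le k\le n^2$, at least three quarters of the $i\in K$ have $\operatorname{dist}(kd_i,\mathbb Z)\ge\eta$.*

*Proof.* An integer matrix of full row rank maps the uniform distribution on one torus to the uniform distribution on another. It therefore preserves upper and lower bounds on densities. In particular, $kd_i$ has density at most $C$ for every integer $k\neq0$.

It follows that the nonconstant Fourier coefficients of all demands have modulus at most some fixed $\rho<1$. Parseval's identity and the Cauchy–Schwarz inequality, applied to two of the summands, bound the deviation in (i) by $C\rho^{j-2}$ for $j\ge2$. Convolution preserves the upper bound $C$.

Every $v\in V$ is the difference on $A$ of two paths that are shortest with positive probability, because $\lambda_{PQ}=\lambda_{QP}$. The restrictions of these paths therefore span $\mathbb R^B$. Now (ii) follows from (P3) and (i).

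The failure probability in (iii) is at most $n^2\big(2(2C\eta)^{1/4}\big)^{|K|}$, which tends to zero for small $\eta$. □

By (ii), when studying a spanned block we may treat the load from outside $N$ as uniform on $\mathbb T^B$ and independent of the near demands. This changes probabilities by $O(e^{-cn})$.

For $z\in[0,1]^N$ and $s\in\mathbb R_+^A$, let $(z,s)$ denote the point of LP with slack vector $s$ and flows
$$x_i=P_i+z_i(Q_i-P_i)\quad(i\in N),\qquad x_i=P_i\quad (i\notin N).$$
Its excess is $w\cdot z+h\cdot s$. Vectors indexed by a subset of $N$ are extended by zeros, and $u(S)=\sum_{i\in S}u_i$.

If exactly the commodities in $S\subseteq N$ are moved to their second paths, rounding up the loads leaves the *waste* $s(S)\in[0,1)^A$. It satisfies

$$s(S)\equiv-\sum_id_iP_i|_A-\sum_{i\in S}d_iv_i \pmod 1. \tag{2}$$

### 2.2. A necessary condition for small waste

For $S\subseteq N$, define $H^S\ge0$ by $w(S\cap N_v)=\Lambda(H^S_v)^2/\lambda_v$.

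**Lemma 3.** *Let $B$ be spanned and let $\gamma,\varepsilon>0$. Whp, every $S\subseteq N$ with $s_a(S)\le n^{-\gamma}$ for all $a\in B$ satisfies $H^S+\varepsilon\mathbf 1\in\gamma\Pi_B$.*

*Proof.* Fix $G,b>0$. The number of subsets of $N_v$ with cost at most $\Lambda G^2/\lambda_v$ is at most

$$
\exp\Big(\frac{3bG^2L}{\pi^2\lambda_v}\Big)\prod_{i\in N_v}\big(1+e^{-bnw_i/L}\big)
=\exp\Big(\Big(\frac{3bG^2}{\pi^2\lambda_v}+\frac{\pi^2\lambda_v}{12b}+o(1)\Big)L\Big),
$$

by (P2). For $b=\pi^2\lambda_v/(6G)$ this equals $n^{G+o(1)}$.

Suppose that $S$ violates the conclusion at $D\subseteq V$, and put $q=|B|-r_B(D)\ge1$. For $v\notin D$, let $G_v$ be the multiple of $\varepsilon$ in $(H^S_v,H^S_v+\varepsilon]$. Then $\sum_{v\notin D}G_v<\gamma q$. There are finitely many such pairs $(D,G)$, so we may fix one. The part of $S$ with types outside $D$ then has at most $n^{\sum G_v+o(1)}$ possible values.

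Choose an integer matrix $M$ with $q$ independent rows that annihilates $v|_B$ for all $v\in D$. By (2), the vector $M\,s(S)|_B$ modulo one is unaffected by the part of $S$ with types in $D$. For each choice of the other part, it is uniform on $\mathbb T^q$. Small waste puts it within $O(n^{-\gamma})$ of zero, which has probability $O(n^{-\gamma q})$. A union bound completes the proof. □

### 2.3. A sufficient condition for small waste

To combine several blocks, we need one point that lies exactly in the convex hull of the low-waste solutions of each block. The next lemma supplies such a point, with a margin.

**Lemma 4.** *Let $H\in\mathbb R^V$ have positive entries, and let $\varepsilon>0$ and $0<\gamma<\gamma'$. Whp the skeleton determines a set $K\subseteq N$ and a vector $p\in[c,1/2]^K$ with the following properties.*

*(i) $|K\cap N_v|=\Theta(L)$ for all $v\in V$, and $w\cdot p\le(\|H\|^2+\varepsilon)\Lambda$.*

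*(ii) For every spanned $B$ with $H\in\gamma'\Pi_B$ and every $u\in\mathbb R^K$, there is $S\subseteq K$ such that*
$$s_a(S)\le n^{-\gamma}\quad(a\in B),\qquad u(S)\le u\cdot p-c\|u\|_\infty .$$

*Proof.* Let $\mathrm{ent}$ be the binary entropy function with natural logarithms. For $b>0$,

$$\int_0^\infty \mathrm{ent}\Big(\frac1{1+e^{bt}}\Big)dt=\frac{\pi^2}{6b},\qquad\int_0^\infty\frac{t\,dt}{1+e^{bt}}=\frac{\pi^2}{12b^2}.$$

Choose $b_v$ slightly below $\pi^2\lambda_v/(6H_v)$, and then a large constant $T$. Put

$$K=\{i\in N:w_i\le TL/n\},\qquad p_i=\frac{1}{1+e^{b_vnw_i/L}}\quad(i\in K\cap N_v).$$

By (P2), statement (i) holds, and $\sum_{i\in K\cap N_v}\mathrm{ent}(p_i)\ge(H_v+c)L$ for every $v$.

Draw $S\subseteq K$ by including each $i$ independently with probability $p_i$. Call $S$ *typical* if, for every $v$, the outcome $S\cap N_v$ has probability at most $n^{-H_v}$. The logarithm of this probability is a sum of $O(L)$ independent bounded terms. By Hoeffding's inequality, the atypical sets have mass $O(n^{-c})$. Let $\mu$ be the restriction of the distribution to typical sets, without renormalization.

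Fix $B$ and put $\delta=n^{-\gamma}$. For a function $\varphi:2^K\to[0,1]$ determined by the skeleton, let

$$Y_\varphi=\delta^{-|B|}\sum_S\mu(S)\,\varphi(S)\,\mathbf 1\big[s(S)|_B\in[0,\delta]^B\big].$$

Its mean over the demands is $\sum_S\mu(S)\varphi(S)$. We claim that its variance is $O(n^{-c})$.

For $\xi\in\mathbb T^B$, let $\psi(\xi)$ be $\delta^{-2|B|}$ times the volume of $[0,\delta]^B\cap(\xi+[0,\delta]^B)$. The function $\psi$ has integral one, is at most $\delta^{-|B|}$, and vanishes outside $[-\delta,\delta]^B$. Averaging first over the uniform load from outside $N$ gives

$$\operatorname{Var}Y_\varphi\le\sum_{S,S'}\mu(S)\mu(S')\,\big|\mathbb E\,\psi(\xi_{S,S'})-1\big|,\qquad \xi_{S,S'}=(s(S)-s(S'))|_B. \tag{3}$$

Let $D$ be the set of types on which $S$ and $S'$ differ, and let $r=r_B(D)$. Then $\xi_{S,S'}=\sum_{v\in D}\xi_v\,v|_B$, where the $\xi_v$ are independent nonempty signed sums of demands. Choose a nonsingular $r\times r$ submatrix of these vectors and condition on the remaining $\xi_v$. This shows that $\xi_{S,S'}\in[-\delta,\delta]^B$ with probability $O(\delta^r)$. Hence

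$$\mathbb E\,\psi(\xi_{S,S'})=O(\delta^{\,r-|B|}). \tag{4}$$

We divide the pairs in (3) into three classes.

1. Suppose that $q=|B|-r\ge1$. By typicality, the pairs that agree on all types outside $D$ have mass at most $\prod_{v\notin D}n^{-H_v}\le n^{-\gamma'q}$. By (4), they contribute $O(n^{-(\gamma'-\gamma)q})$.

2. Suppose that $r=|B|$ and that the sets differ in fewer than $c_1L$ elements of some type. For a small constant $c_1$, Hoeffding's inequality bounds the mass of these pairs by $O(n^{-c})$. By (4), their contribution has the same order.

3. The remaining pairs differ in at least $c_1L$ elements of every type. By Lemma 2(i), and because $B$ is spanned, $\xi_{S,S'}$ has density $1+O(n^{-c})$. They also contribute $O(n^{-c})$.

This proves the claim.

Write $z$ for the incidence vector of $S$. Apply Chebyshev's inequality to the $O(L^2)$ functions $\varphi$ that are products of one or two factors $z_i$ or $1-z_i$. Whp all the corresponding $Y_\varphi$ are within $O(n^{-c})$ of the means of $\varphi$ under the product distribution. Consequently, if we condition $\mu$ on small waste and on either value of any one $z_i$, every other $z_j$ has mean $p_j+O(n^{-c})$.

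Given $u$, choose $i$ with $|u_i|=\|u\|_\infty$. Condition on $z_i=0$ if $u_i>0$, and on $z_i=1$ otherwise. The conditional mean of $u(S)$ is at most

$$u\cdot p-\big(\min_jp_j-O(Ln^{-c})\big)\|u\|_\infty .$$

Some set in the support does at least as well, which proves (ii). □

## 3. Dantzig–Wolfe bounds

For a block $B$, let $\mathcal F_B$ consist of the points of LP in which every $x_i$ is a path and $y_a$ is an integer for all $a\in B$. The Dantzig–Wolfe relaxation of a family $\mathcal B$ is $\bigcap_{B\in\mathcal B}conv(\mathcal F_B)$. For $\mathcal B=\{A\}$ it is the integer hull of ND.

We first divide the rerouting costs among the blocks.

**Lemma 5.** *Let $\mathcal B$ be a nonempty family of spanned blocks and let $\varepsilon>0$. There are numbers $\theta_{vB}>0$ and $\beta_B\ge0$ with*
$$\sum_B\theta_{vB}=1\quad(v\in V),\qquad \sum_B\beta_B\ge\beta(\mathcal B)-\varepsilon,$$
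*such that the following holds whp for each fixed $\gamma>0$. If $B\in\mathcal B$, $S\subseteq N$ and $s_a(S)\le n^{-\gamma}$ for all $a\in B$, then*

$$\sum_v\theta_{vB}\,w(S\cap N_v)\ge\gamma^2\beta_B\Lambda .$$

*Proof.* Let $H^*$ attain $\beta(\mathcal B)$. The optimality conditions give multipliers $u_{B,D}\ge0$, positive only on tight constraints, with

$$H_v^*/\lambda_v=\sum_B\ \sum_{D\not\ni v}u_{B,D}.$$

The constraints $H\ge0$ need no multipliers, since all terms on the right are nonnegative. Choose probability vectors $(\theta_{vB})_B$ with $\theta_{vB}H_v^*/\lambda_v=\sum_{D\not\ni v}u_{B,D}$. Put

$$\|H\|_B^2=\sum_v\theta_{vB}H_v^2/\lambda_v,\qquad\beta^*_B=\|H^*\|_B^2 .$$

Then $\sum_B\beta_B^*=\beta(\mathcal B)$. For $H\in\Pi_B$, complementary slackness gives $\sum_v\theta_{vB}H^*_vH_v/\lambda_v\ge\beta^*_B$. By the Cauchy–Schwarz inequality, $\|H\|_B^2\ge\beta_B^*$.

Lemma 3 now shows that, for any fixed $\varepsilon'>0$, whp every set with small waste on $B$ satisfies

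$$\|H^S\|_B\ge\gamma\sqrt{\beta_B^*}-\varepsilon'\|\mathbf 1\|.$$

Moreover, $\sum_v\theta_{vB}w(S\cap N_v)=\Lambda\|H^S\|_B^2$. For a small $\rho>0$, replace $\theta_{vB}$ by $(1-\rho)\theta_{vB}+\rho/|\mathcal B|$ and take $\beta_B=(1-2\rho)\beta_B^*$. Choosing $\varepsilon'$ small enough gives the lemma. □

For a commodity $i$, put $\theta_{iB}=\theta_{vB}$ if $i\in N_v$, and $\theta_{iB}=1/|\mathcal B|$ if $i\notin N$.

**Theorem 1.** *For every nonempty family $\mathcal B$ of spanned blocks, the Dantzig–Wolfe relaxation has improvement $(\beta(\mathcal B)+o(1))\Lambda$. In particular, if $A$ is spanned, the integrality gap of ND is $(\beta+o(1))\Lambda$.*

*Proof.* For the upper bound, let $H^*$ attain $\beta(\mathcal B)$. Apply Lemma 4 with $H=(1+\varepsilon)H^*+\varepsilon\mathbf 1$, $\gamma=1$ and $\gamma'=1+\varepsilon$.

For each $B\in\mathcal B$, no hyperplane strictly separates $p$ from the incidence vectors of the sets with waste at most $1/n$ on $B$. So $p$ lies in their convex hull. Since $conv(\mathcal F_B)$ is closed under increasing $y$, it contains $(p,\mathbf 1/n)$. The excess of this point is at most $(\beta(\mathcal B)+O(\varepsilon))\Lambda+O(1/n)$.

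For the lower bound, fix $\gamma\in(0,1)$ and take the weights of Lemma 5. The excess (1) is the sum over $B\in\mathcal B$ of the affine functions

$$\Delta_B(x,y)=\sum_i\theta_{iB}c_i(x)+h\cdot s/|\mathcal B|.$$

Consider a point of $\mathcal F_B$. If some commodity changes its path on $A$ other than by a near commodity taking $Q_i$, then $\Delta_B\ge c\tau$ by (P1). Otherwise the loads are those of a set $S\subseteq N$. If $s_a(S)>n^{-\gamma}$ for some $a\in B$, then $\Delta_B\ge cn^{-\gamma}$. In the remaining case Lemma 5 applies.

Both $\tau$ and $n^{-\gamma}$ are of larger order than $\Lambda$. Thus $\Delta_B\ge\gamma^2\beta_B\Lambda$ on $\mathcal F_B$, and hence on its convex hull. Sum over $B$, and let $\gamma\uparrow1$ and $\varepsilon\downarrow0$. □

## 4. Valid inequalities

For $a\in A$, let $z_{ia}=x_{ia}$ if $a\notin P_i$, and $z_{ia}=1-x_{ia}$ otherwise. Let $\omega_{ia}=w_i$ if $i\in N$ and $v_{ia}\ne0$, and $\omega_{ia}=\tau$ otherwise. By (P1), every path satisfies

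$$c_i(x)\ge\omega_{ia}z_{ia}. \tag{5}$$

Therefore (5) holds throughout LP.

### 4.1. The arc-set closure and the size of its coefficients

An *integral arc inequality* is an inequality

$$\sum_i\pi_ix_{ia}\le\pi_0+\alpha y_a \tag{6}$$

with integer coefficients that is valid for an arc set. Its *capacity coefficient* $\alpha$ is necessarily nonnegative.

**Theorem 2.** *The arc-set closure has improvement $(\kappa+o(1))\Lambda$. For fixed $0<\gamma\le1$, the integral arc inequalities with $\alpha\le n^\gamma$ have improvement $(\gamma^2\kappa+o(1))\Lambda$.*

*Proof.* The arc-set closure contains $\bigcap_aconv(\mathcal F_{\{a\}})$ and satisfies all inequalities (6). So the first statement follows from Theorem 1 and the case $\gamma=1$ of the second.

*Upper bound.* Let $H^*$ attain $\kappa$. Apply Lemma 4 to $H=(\gamma+2\varepsilon)H^*+\varepsilon\mathbf 1$, with exponents $\gamma+\varepsilon$ and $\gamma+2\varepsilon$. Then $w\cdot p\le(\gamma^2\kappa+O(\varepsilon))\Lambda$. We show that $(p,s)$ satisfies all the inequalities in question, for every $s\ge0$.

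If $\alpha=0$, then (6) holds on the whole unit cube. Let $1\le\alpha\le n^\gamma$. On points $(z,s)$ with $z$ supported on $K$, inequality (6) takes the form

$$\alpha s_a+u\cdot z\ge u_0,\qquad u_i=(\alpha d_i-\pi_i)v_{ia}.$$

Lemma 2(iii), applied to the members of $K$ of a type with $v_a\ne0$, gives $\|u\|_\infty\ge\eta$. Validity at the integer point supplied by Lemma 4(ii) then gives

$$u_0\le\alpha n^{-\gamma-\varepsilon}+u\cdot p-c\eta\le u\cdot p$$

for large $n$, as required.

*Lower bound.* Fix $\gamma'\in(0,\gamma)$ and put $\delta=n^{-\gamma'}$. Apply Lemma 5 to the single arcs. For an arc with $\beta_a>0$, let $t_a=\gamma'^2\beta_a\Lambda$. The inequality

$$\frac{s_a}{\delta}+\sum_i\frac{\theta_{ia}\omega_{ia}}{t_a}\,z_{ia}\ge1 \tag{7}$$

is valid for the arc set. Indeed, a violating integer point would have $s_a<\delta$. Since $\tau/t_a\to\infty$, it would have $z_{ia}=1$ only for near commodities with $v_{ia}\ne0$. The set of these commodities would contradict Lemma 5.

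Let $\alpha=\lfloor n^\gamma\rfloor$ and multiply (7) by $\alpha\delta$. By (P1), every coefficient of a variable $z_{ia}$ is then at least $cn^{\gamma-\gamma'}/L^3$, which tends to infinity. Increase each of these coefficients by less than one, so that $x_{ia}$ has an integer coefficient after substituting for $s_a$. This preserves validity. Rounding the constant term gives an integral arc inequality that is at least as strong.

The coefficients have changed by a factor $1+o(1)$, and $h_a\delta\ge t_a$ for large $n$. By (5), every point of LP that satisfies the new inequality has

$$h_as_a+\sum_i\theta_{ia}c_i(x)\ge(1-o(1))\,t_a.$$

Sum over the arcs, and let $\gamma'\uparrow\gamma$ and $\varepsilon\downarrow0$. □

**Corollary 1.** *If $A$ is spanned, the fraction of the integrality gap closed by the arc-set closure tends to $\kappa/\beta>0$ in probability.*

*Remark 1.* Corollary 1 needs its hypothesis. Let $A=E$, and consider a node that is an origin with positive probability. Its net supply $\xi$ is whp a nonempty signed sum of demands, which has a bounded density modulo one. Flow conservation and the integrality of $y$ give $\sum_as_a\ge\operatorname{dist}(\xi,\mathbb Z)$. So the gap is at most $t$ with probability only $O(t)+o(1)$. Theorem 2 still applies, and the fraction closed by arc sets tends to zero.

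### 4.2. Split cuts and $k$-split $c$-strong inequalities

A split disjunction [8] requires $\pi\cdot x+\sigma\cdot y\le\pi_0$ or $\pi\cdot x+\sigma\cdot y\ge\pi_0+1$, with integer data. Call it *admissible* if $\sigma=0$ or if $\sigma\cdot v\ne0$ for some $v\in V$. Disjunctions with a single capacity variable are always admissible. If $A$ is spanned, all split disjunctions are admissible.

Let $X^0$ be the feasible region of LP. Obtain $X^{R+1}$ by intersecting, over all admissible disjunctions, the convex hulls of the points of $X^R$ that satisfy them.

**Lemma 6.** *Let $K\subseteq N$ be determined by the skeleton, with $|K\cap N_v|\ge c_0L$ for all $v\in V$. There is a constant $C$ such that the following holds whp for all $R\ge1$. If $z$ is supported on $K$, $\min\{z_i,1-z_i\}\ge CR/L$ for all $i\in K$, and $s\ge(R/n)\mathbf 1$, then $(z,s)\in X^R$.*

*Proof.* Take $\eta$ from Lemma 2(iii), and put $C=3/(\eta c_0)$ and $\rho=CR/L$. Define

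$$\Psi(z)=\sum_{i\in K}\big(\rho-\min\{z_i,1-z_i,\rho\}\big),$$

$$Z^j=\big\{(z,s):z\in[0,1]^K,\ \Psi(z)\le(R-j)/\eta,\ s\ge(j/n)\mathbf 1\big\}.$$

The given point lies in $Z^R$, and $Z^0\subseteq X^0$. Take $j<R$, an admissible disjunction, and a point of $Z^{j+1}\subseteq Z^j$ that violates it. It suffices to write this point as a convex combination of points of $Z^j$ that satisfy the disjunction.

In the coordinates $(z,s)$, the left side of the disjunction is a constant plus $u\cdot z+\sigma\cdot s$, where $u_i\equiv(\sigma\cdot v_i)d_i\pmod1$. Any move that changes this value by at least one leaves the excluded strip.

(1) Suppose that $|\sigma_a|\ge n$ for some $a$. Change $s_a$ by $\pm1/n$. The two resulting points are as required.

(2) Suppose that $0<\|\sigma\|_\infty<n$. Some type has $1\le|\sigma\cdot v|\le mn\le n^2$. Hence $|u_i|\ge\eta$ on a set $J\subseteq K$ of at least $3c_0L/4$ commodities. Moreover,

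$$\sum_{i\in J}\min\{z_i,1-z_i\}\ge\rho|J|-\Psi(z)\ge\frac{9R}{4\eta}-\frac R\eta\ge\frac1\eta .$$

So there is a vector $\zeta$ supported on $J$ with $|\zeta_i|\le\min\{z_i,1-z_i\}$, $\|\zeta\|_1=1/\eta$ and $u\cdot\zeta\ge1$. The points $(z\pm\zeta,s)$ satisfy the disjunction. They lie in $Z^j$, because $\Psi$ is 1-Lipschitz in the $\ell_1$ norm.

(3) Suppose that $\sigma=0$. Then $u$ and the constant are integral. Let $J$ be the support of $u$. If $\sum_{i\in J}\min\{z_i,1-z_i\}\ge1/\eta$, argue as in case (2). Otherwise round the coordinates in $J$ independently to 0 or 1, preserving their means. Every outcome satisfies the disjunction and increases $\Psi$ by less than $1/\eta$. □

**Theorem 3.** *There are constants $c,C$ such that whp, for all $1\le R\le cL$, the improvement of $X^R$ is at most $CRL/n$. In particular, if $A$ is spanned, $o(\ln n)$ rounds of all split cuts close a vanishing fraction of the integrality gap.*

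*Proof.* Apply Lemma 6 to $K=\{i\in N:w_i\le L/n\}$, which has $\Theta(L)$ members of each type. Take $z_i=CR/L\le 1/2$ on $K$ and $s=(R/n)\mathbf 1$. The excess of this point is $O(RL/n)$. The last statement follows from Theorem 1. □

For a positive integer $k$ and a set $S$ of commodities, the *$k$-split $c$-strong inequality* [1] is

$$\sum_{i\in S}\lceil kd_i\rceil x_{ia}+\sum_{i\notin S}\lfloor kd_i\rfloor x_{ia}\le\sum_{i\in S}\lceil kd_i\rceil-\lceil kd(S)\rceil+ky_a. \tag{8}$$

The $c$-strong inequalities are the case $k=1$.

**Theorem 4.** *Whp the $k$-split $c$-strong inequalities, taken for all $k$, have improvement $\Theta(L/n)$. A single such inequality already attains this order.*

*Proof.* Inequality (8) is a Chvátal–Gomory cut from the capacity constraint and the bounds $0\le x_{ia}\le1$. It is therefore valid for $X^1$, and Theorem 3 gives the upper bound.

For the lower bound, fix $a\in A$ and take $S=\{i:a\in P_i\}$. Put $\tilde d_i=-d_i$ for $i\in S$, $\tilde d_i=d_i$ for $i\notin S$, and $\tilde d_0=-d(S)$. With $\{\cdot\}$ denoting the fractional part, (8) becomes

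$$ks_a+\sum_{i=1}^n\{k\tilde d_i\}z_{ia}\ge\{k\tilde d_0\}. \tag{9}$$

Let $t=c_1L/n$ and $K=\{i\in N:v_{ia}\ne0,\ w_i\le t\}$. Call a prime $k\in[\sqrt n,2\sqrt n]$ *good* if

$$\{k\tilde d_0\}\ge\tfrac12\qquad\text{and}\qquad\{k\tilde d_i\}\le w_i/t\quad(i\in K).$$

For large $n$ we have $kt\le h_a$, and $\omega_{ia}\ge t$ outside $K$. Thus, for a good prime, (5) and (9) force an excess of at least $t/2$. It remains to find a good prime.

By (P2), for small $c_1$ the number $q=\frac12\prod_{i\in K}(w_i/t)$ is at least $n^{-1/8}$. Some commodity outside $N$ uses $a$, by (P3). So the joint density of $\tilde d_0$ and $(\tilde d_i)_{i\in K}$ modulo one is at most $C^{|K|+1}$, which is at most $n^{1/8}$ for small $c_1$. It is enough to show that the failure probability is $O(n^{-1/4})$ when these variables are independent and uniform.

In that case each prime is good with probability $q$. Let $\xi$ be uniform on $\mathbb T$, let $I$ be an interval, and let $k\neq k'$ be primes in our range. Fourier expansion gives

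$$\big|\Pr(k\xi\in I,\ k'\xi\in I)-|I|^2\big|\le\sum_{j\ne0}\frac1{\pi^2j^2kk'}\le\frac1n.$$

There are $O(L)$ intervals in the definition of a good prime, and each has length at least $c/L^2$ by (P1). Two distinct primes are therefore both good with probability at most $q^2(1+O(L^5/n))$. There are at least $c\sqrt n/L$ primes in the range. By Chebyshev's inequality, the probability that none is good is

$$O\Big(\frac{L}{q\sqrt n}+\frac{L^5}{n}\Big)=O(n^{-1/4}).\qquad\square$$

### 4.3. Lifted knapsack cover inequalities

We recall the construction of [1, Sect. 3.2.3]. The substitution $y=y_a-\sum_i\lfloor d_i\rfloor x_{ia}$ replaces the demands by their fractional parts. Fix $y$ at an integer $\nu$ and fix some binary variables at 0 or 1, so that the remaining variables form a minimal cover $\mathcal C$.

Let $f_1\ge f_2\ge\cdots$ be the fractional demands in $\mathcal C$, and let $F_t=f_1+\dots+f_t$. The cover exceeds the available capacity by some $r$ with $0<r\le f_{|\mathcal C|}$. Lifting the capacity variable first gives

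$$\sum_{i\in\mathcal C}x_{ia}+\alpha(\nu-y)\le|\mathcal C|-1, \tag{10}$$

where either $\alpha=1$ or, if the following minimum exists,

$$\alpha=\bar\alpha=\min\Big\{\frac t{\lfloor F_{t+1}-r\rfloor}:\ 1\le t<|\mathcal C|,\ F_{t+1}-r\ge1\Big\}. \tag{11}$$

The fixed binary variables are then lifted exactly, one at a time and in any order. We call the results the *lifted cover inequalities of* [1].

**Proposition 1.** *Whp every lifted cover inequality of [1] is a positive multiple of an integral arc inequality with capacity coefficient at most $5L\sqrt n$.*

*Proof.* Exact lifting of a binary variable preserves integrality of the coefficients, and so does reversing the substitution for $y$. This settles the case $\alpha=1$. If $t$ attains (11), multiplying (10) by $\lfloor F_{t+1}-r\rfloor$ gives integer coefficients and capacity coefficient $t$. It remains to bound $t$.

Unconditionally, the fractional demands are independent and have a common bounded density. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp every interval of length $\rho$ contains at most $Cn\rho+L\sqrt n$ of them.

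Suppose that $t>5L\sqrt n$, and put $j=\lfloor t/2\rfloor\ge2L\sqrt n$. Then $f_i-f_{i+j}\ge j/(2Cn)$ for all $i\le j$. Consequently

$$\frac{F_j}j-\frac{F_t}t\ge\frac{F_j}j-\frac{F_{2j}}{2j}=\frac1{2j}\sum_{i\le j}(f_i-f_{i+j})\ge\frac j{4Cn}.$$

On the other hand, the optimality of $t$ in (11) gives

$$\frac{F_t+1}t\ge\frac{\lfloor F_{t+1}-r\rfloor}t\ge\frac{\lfloor F_{j+1}-r\rfloor}j\ge\frac{F_j-1}j .$$

Hence $F_j/j-F_t/t\le2/j$. The two estimates imply $j^2\le8Cn$, which is false for large $n$. □

**Theorem 5.** *The residual capacity, $k$-split $c$-strong and lifted cover inequalities of [1], together with one round of all admissible split cuts of LP, have improvement at most $(\kappa/4+o(1))\Lambda$. This is asymptotically at most one quarter of the improvement of the arc-set closure.*

*Proof.* Take the vector $p$ from the upper bound in Theorem 2, with $\gamma=1/2+\varepsilon$. By Proposition 1, the point $(p,\mathbf 1/n)$ satisfies all the lifted cover inequalities.

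Since $p\in[c,1/2]^K$, Lemma 6 with $R=1$ puts the same point in $X^1$. It therefore satisfies (8). It also satisfies the residual capacity inequalities, which are split cuts for disjunctions on a single $y_a$. Its excess is at most $(\kappa/4+O(\varepsilon)+o(1))\Lambda$. Let $\varepsilon\downarrow0$. □

### 4.4. Example

Let $A$ be a directed line of $m\ge2$ arcs. For each interval of the line, create an origin–destination pair that can use either this interval or its own uncapacitated direct arc. Take exponential flow costs, and choose the probabilities of the pairs so that all $m(m+1)$ signed interval vectors have the same tie rate $\lambda$.

These vectors represent the graphic matroid of the complete graph on $m+1$ nodes with doubled edges, so $A$ is spanned. The average of all bases is the constant vector $H_v=1/(m+1)$. It minimizes $\|H\|$ already under the single constraint $\sum_vH_v\ge m$. Hence

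$$\beta=\frac m{(m+1)\lambda}.$$

For the single arcs, take $H_v=(|v_1|+|v_m|)/(2(m+1))$, where $v_1$ and $v_m$ are the coordinates of the two end arcs. Every arc constraint holds with equality. The optimality conditions hold with equal multipliers on the end arcs and zero multipliers elsewhere. Hence

$$\kappa=\frac1{(m+1)\lambda}.$$

In the limit, the arc-set closure closes exactly the fraction $1/m$ of the integrality gap. The classes of [1] together close at most $1/(4m)$. Any fixed number of rounds of split cuts closes a fraction that tends to zero.

All these results concern a fixed network and $n\to\infty$. They do not predict the percentages in the experiments of [1], whose instances have fewer than one hundred commodities. We also do not know whether lifted covers attain the factor $1/4$ in Theorem 5.
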